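# A Finite de Finetti Theorem for Predictive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistician who regards only $N$ observations as exchangeable need not have a prior distribution in the usual sense. This paper asks when that freedom shows in prediction. The observations take values in a finite set of arbitrary size, $n$ of them are seen, and predictive distributions for the next one are compared in expected total variation distance. The Diaconis–Freedman theorem implies that an ordinary prior reproduces the finitary prediction when $n=o(N^{1/2})$, which is the largest possible range for joint laws. We show that for predictions the critical exponent is $2/3$. For fixed $\gamma>0$ and $n\le N^{2/3-\gamma}$, every $N$-exchangeable law admits a prior, depending on $n$, whose error tends to zero as $N\to\infty$, uniformly in the law and in the sample space. Conversely, for $1\le n<N$ there is an $N$-exchangeable law, on a large finite space, against which every prior has error at least $c\min\{1,n^{3/2}/N\}$.

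**Keywords and phrases.** de Finetti's theorem, finitary Bayesian inference, finite exchangeability, predictive inference, sample amplification, sampling without replacement, secret sharing.

## 1 Introduction

For de Finetti (1937), inference is about future observations, and a prior on an unobservable parameter is a device for computing predictions. Fortini and Petrone (2024) give a recent account of this view. The device is always available for an infinite exchangeable sequence, but it may be missing for a finite one. Bassetti and Bissiri (2007) therefore develop inference directly from laws of $N$ exchangeable observations, including laws under which past and future observations are negatively correlated.

At the end of their paper they ask when conditional quantities computed in this finitary way can be approximated by classical ones. They observe that the theorem of Diaconis and Freedman (1980) does not settle the matter. That theorem approximates the *joint* law of $n$ observations by a mixture of i.i.d. laws, with an error of order $n^2/N$, and it is sharp on general sample spaces. A joint law can be far from every mixture, however, while its predictions are close to those of some mixture.

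Bassetti (2011) compares finitary and classical posteriors for a sequence that is already infinitely exchangeable. For sequences that cannot be extended, the entropy bounds of Stam (1978) and Johnson et al. (2024) improve on the birthday range $n=o(N^{1/2})$, but they depend on the size of the sample space. See also Berta et al. (2023) and the survey of Gavalakis et al. (2024). We know of no earlier result that goes beyond this range, at a prescribed sample size, uniformly over sample spaces.

The present paper answers the question for the prediction of one further observation on finite spaces of arbitrary size. We show that (a) once $n$ is of order $N^{2/3}$, some finitary predictions stay a fixed distance away from those of every prior, and (b) for $n\le N^{2/3-\gamma}$, all finitary predictions are asymptotically reproduced by a suitable prior, which may depend on $n$. The prior in (b) has to be constructed, because the one used by Diaconis and Freedman can fail as soon as $n^2/N\to\infty$. Proofs are collected in the Appendix.

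## 2 Finitary and Classical Predictions

Let $(\xi_1,\dots,\xi_N)$ be exchangeable, with values in a finite set $\mathbb X$ and law $P$. Put $\xi(n)=(\xi_1,\dots,\xi_n)$. Denote the empirical distribution of the whole sequence by $\tilde e_N$, and the law of the *urn* $U=N\tilde e_N$ by $\pi$. For a vector of counts $\mathbf k=(k_x)_{x\in\mathbb X}$ with sum $|\mathbf k|\le N$, the probability that the first $|\mathbf k|$ observations have these counts is

$$
P(\mathbf k)=\binom N{|\mathbf k|}^{-1}\int\prod_x\binom{U_x}{k_x}\,\pi(dU).
$$

Write $\delta_v$ for the unit vector at $v$. When $|\mathbf k|=n$, the finitary predictive distribution is

$$
p(v\mid\mathbf k)=\frac{(k_v+1)P(\mathbf k+\delta_v)}{(n+1)P(\mathbf k)}.\tag{2.1}
$$

A *prior* $Q$ is the law of a random probability $\tilde p$ on $\mathbb X$. We write $Q(\mathbf k)$ and $q(v\mid\mathbf k)$ for the corresponding quantities when the observations are i.i.d. given $\tilde p$. We only use priors such that $Q(\mathbf k)>0$ whenever $|\mathbf k|=n$ and $P(\mathbf k)>0$.

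Let $\|\cdot\|$ denote total variation distance. The error of $Q$ at stage $n$ is

$$
\varepsilon_n(P,Q)=\sum_{|\mathbf k|=n}P(\mathbf k)\,\|p(\cdot\mid\mathbf k)-q(\cdot\mid\mathbf k)\|
=\mathbb E\Big(1-\frac{q(\xi_{n+1}\mid\mathbf k)}{p(\xi_{n+1}\mid\mathbf k)}\Big)_+ .\tag{2.2}
$$

In the last expression $\mathbf k$ is the vector of counts of $\xi(n)$, and the expectation is taken under $P$. Since $P(\mathbf k)$ and $P(\mathbf k)p(v\mid\mathbf k)$ are linear in $P$, the error is convex in $P$. Our object of study is

$$
\Delta(n,N)=\sup_{\mathbb X}\ \sup_P\ \inf_Q\ \varepsilon_n(P,Q).
$$

## 3 Sampling with Replacement

The obvious candidate for $Q$ is the law $Q_P$ of $\tilde e_N$, which amounts to drawing from the urn with replacement. Part (i) below records what the Diaconis–Freedman argument and the chain rule for relative entropy give.

**Proposition 3.1.** *(i) For every $P$, one has $\varepsilon_n(P,Q_P)\le n^2/N$. For $1\le m\le N/2$,*

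$$
\frac1m\sum_{n=0}^{m-1}\varepsilon_n(P,Q_P)\le\sqrt{\frac m{2N}}.
$$

*(ii) If $P$ is the law of a uniform random permutation of $N$ points, then $\varepsilon_n(P,Q)\ge n/(6N)$ for every prior $Q$ and every $1\le n<N$.*

Thus, on average over the first $m$ stages, finitary predictions are always asymptotically classical exactly when $m=o(N)$. At a prescribed stage the situation is different.

**Proposition 3.2.** *Let $N$ be even, $n^2/N\to\infty$ and $n/N\to0$. There are $N$-exchangeable laws $P$ for which $\liminf\varepsilon_n(P,Q_P)\ge1/4$.*

## 4 Predictions That No Prior Can Reproduce

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all $1\le n<N$,*

$$
\Delta(n,N)\ge c\min\{1,n^{3/2}/N\}.
$$

By Proposition 3.1(ii), it is enough to consider $n_0\le n\le N/100$, with $n_0$ a large constant. In this range the bound is given by the following law, which uses the secret sharing scheme of Shamir (1979).

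**Example 4.1.** Put

$$
r=\lceil\sqrt n\,\rceil,\qquad s=\lfloor N/(32r)\rfloor,\qquad j_0=\big\lfloor n\lfloor N/4\rfloor/N\big\rfloor .
$$

The urn has three parts.

1. *Test cells.* A fixed set of $\lfloor n/4\rfloor+8rs$ points is divided, uniformly at random, into $\lfloor n/4\rfloor$ *heavy* cells and $8r$ *layers* $L_j$ of size $s$, indexed by $j_0-2r\le j<j_0+6r$. Each heavy cell receives $\lfloor N/n\rfloor$ balls. Each cell in a layer receives one ball.

2. *Shares.* Encode the sets of test cells as distinct elements of a finite field with more than $N$ elements. Independently for each $j$, let $f_j$ be a uniform random polynomial of degree at most $j$ such that $f_j(0)$ is the code of $L_j$. For each of $\lfloor N/4\rfloor$ fixed nonzero field elements $\alpha$, one ball carries the label $(\alpha,(f_j(\alpha))_j)$.

3. *Reservoir.* The remaining $N_o\ge N/4$ balls carry one further label $o$.

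Any $d$ shares determine the layers $L_j$ with $j<d$ and carry no other information about the test cells. One more share discloses $L_d$.

Under this law, the next share cannot place in a layer a cell that has already been seen twice. The proof shows that an accurate prior must nevertheless give weight to such shares. It contributes order $n/N$ for each of the roughly $\sqrt n$ sampled cells of $L_d$. The number of layers is dictated by the fluctuations of $d$, which are of order $\sqrt n$.

## 5 Predictions Beyond the Birthday Range

The main result says that the exponent in Theorem 4.1 cannot be lowered.

**Theorem 5.1.** *For every $\gamma\in(0,2/3)$,*

$$
\lim_{N\to\infty}\ \max_{1\le n\le N^{2/3-\gamma}}\Delta(n,N)=0 .
$$

The proof rests on two effects of ties. When there are few ties, a prior can greatly exaggerate their probability with little effect on its predictions. This makes genuine ties much more likely than the spurious ones caused by replacement. When there are many ties, a sample of size $n$ can be turned into an almost correct sample of size $n+1$ by repeating a tied value. A prior therefore cannot lose much likelihood at this single step. Such enlargement of a sample is called *sample amplification* by Axelrod et al. (2020), who study it for independent observations.

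We now describe the prior. By Proposition 3.1(i), we may assume that $n$ is large and that $n^{3/2+\gamma}\le N\le n^3$.

*5.1. Classes of urns.* For a vector of counts $\mathbf k$ with support $S$, set

$$
D=|S|,\qquad X_x=k_x-1\ \ (x\in S),\qquad T=|\mathbf k|-D,\qquad [\mathbf k]=\prod_{x\in S}k_x .
$$

Thus $T$ counts the ties. Put $\theta=n/N$ and $\omega=\theta/(1-\theta)$. If each ball is sampled independently with probability $\theta$, the counts have law

$$
W_U(\mathbf k)=(1+\omega)^{-N}\prod_x\binom{U_x}{k_x}\omega^{k_x}.
$$

Let $\tau=\tau(U)\le n$ be the mean of $T$ under $W_U$.

Fix $0<\kappa\le\gamma/100$. Call an urn

- *low* if $\tau\le n^{1/2+\kappa}$,
- *middle* if $n^{1/2+3\kappa}\le\tau\le n^{1-7\kappa}$,
- *high* if $\tau\ge n^{1-\kappa}$.

The remaining urns will have small probability for a suitable $\kappa$. The low urns form one class, for which we set $K=n^\kappa$. The middle urns and the high urns are each divided into $O(\log n)$ classes on which $\tau_0\le\tau<2\tau_0$, with $\tau_0$ in the corresponding range. For these classes we set $K=\tau_0n^{-1/2-2\kappa}$. In all cases $n^\kappa\le K\le n^{1/2-2\kappa}$. We write $\pi_{\mathcal C}$ for $\pi$ conditioned on the class $\mathcal C$, and omit classes of probability zero.

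*5.2. Inflated urns.* For $\lambda\ge2+2\log N$, let $\rho_{U,\lambda}$ be the law of a vector $a=(a_x)$ with independent coordinates such that

$$
a_x=\omega(2+\lambda i)\quad\text{with probability }\frac1{2+\lambda i}\qquad(0\le i<U_x),
$$

and $a_x=0$ otherwise. These probabilities add up to at most one. Write $a(S)=\sum_{x\in S}a_x$ and $|a|=a(\mathbb X)$. For $t\ge0$, define

$$
G_a(t)=\sum_x\log(1+a_xe^{ta_x}),\qquad \Gamma(t)=\Lambda t+2nt^2,\qquad\text{where }\Lambda=n^{1-3\kappa}.
$$

For the low class, put $\lambda_0=n^{1/2-5\kappa}$ and $T_1=2n^{1/2+\kappa}$. Call $a$ *admissible* if

$$
|a|\le n+4\Lambda\qquad\text{and}\qquad G_a'(1/\lambda_0)\le\Lambda/8 .
$$

For a middle class, let $\lambda$ range over the multiples of $1/n$ in $[\Lambda/(8\tau_0),\,8\Lambda/\tau_0]$. There are at most $n^2$ of them. Call $a$ *admissible* for $\lambda$ if

$$
|a|\le n+4\Lambda\qquad\text{and}\qquad |G_a'(1/\lambda)-\Gamma'(1/\lambda)|\le2\sqrt{nK}.
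$$

In both cases, let $\rho^*_{U,\lambda}$ be the restriction of $\rho_{U,\lambda}$ to admissible vectors.

*5.3. The prior.* Set $\mu=\mu_1+\mu_2+\mu_3$, where

$$
\mu_1=n^{2T_1}\int\rho^*_{U,\lambda_0}\,\pi_{\rm low}(dU),\qquad
\mu_2=\sum_{\mathcal C\text{ middle}}\ \sum_\lambda e^{\Gamma(1/\lambda)-2K}\int\rho^*_{U,\lambda}\,\pi_{\mathcal C}(dU),
$$

and $\mu_3$ is the sum, over the high classes, of $e^{-K}$ times the law of $\omega U$ under $\pi_{\mathcal C}$. The prior $Q$ is the law of $a/|a|$ under the probability proportional to $|a|^n\mu(da)$. An arbitrarily small multiple of the uniform prior is added to ensure the positivity required in Section 2.

## 6 Concluding Remarks and Future Work

Uniformly over finite sample spaces, finite exchangeability can be replaced by infinite exchangeability up to three different sample sizes. The threshold is $N^{1/2}$ for joint laws, $N^{2/3+o(1)}$ for the prediction at a prescribed stage, and $N$ for predictions averaged over the stages.

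Three questions remain. Theorem 5.1 gives no rate, and we have not proved that $n=o(N^{2/3})$ is sufficient. The prior of Section 5 depends on $n$, and we do not know whether one prior can serve all stages in the range. Finally, the space in Example 4.1 is exponentially large in $N$, and it would be interesting to know how large it must be.

## Appendix

We write $c$ and $C$ for positive constants that may change from line to line, and $(x)_m=x(x-1)\cdots(x-m+1)$.

**Proof of Proposition 3.1.** (i) Let $P_m$ and $Q_m$ be the laws of $\xi(m)$ under $P$ and $Q_P$. Conditioning on no ball being drawn twice shows that $P_m\le N^mQ_m/(N)_m$. Hence $\|P_m-Q_m\|\le\binom m2/N$, and

$$
\varepsilon_n\le\|P_{n+1}-Q_{n+1}\|+\|P_n-Q_n\|\le n^2/N .
$$

For $m\le N/2$, the same domination bounds the relative entropy of $P_m$ with respect to $Q_m$ by $m^2/N$. The chain rule and Pinsker's inequality give $2\sum_{n<m}\varepsilon_n^2\le m^2/N$, and the claim follows.

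(ii) Write $\varepsilon=\varepsilon_n(P,Q)$. Let $\mathbf k$ be the sample, $v$ the next observation, and $x$ a uniformly chosen element of the sample. Put $\mathbf k'=\mathbf k+\delta_v-\delta_x$. The Cauchy–Schwarz inequality for the moments of $Q$ gives

$$
q(x\mid\mathbf k)\,q(v\mid\mathbf k')\ge q(v\mid\mathbf k)\,q(x\mid\mathbf k').
$$

The triples $(\mathbf k,v,x)$ and $(\mathbf k',x,v)$ have the same law. By (2.2), both factors on the right are at least $1/(2N)$ with probability at least $1-4\varepsilon$. In that case the two factors on the left add up to at least $1/N$. Since repetitions are impossible under $P$, we get $\varepsilon\ge n\,\mathbb Eq(x\mid\mathbf k)\ge n(1-4\varepsilon)/(2N)$. $\square$

**Proof of Proposition 3.2.** Put $\eta=n^2/(2N)$ and $j=n-\lceil1.1\eta\rceil$. The balls have labels $(i,y_i,b_i)$, where $1\le i\le N$ and the $y_i$ are independent and uniform in $\mathbb F_2^j$. The urn is of one of two equally likely types. In type 0, each index occurs once and the $b_i$ are independent fair bits. In type 1, a random half of the indices occur twice each, and $b_i=\langle w,y_i\rangle$ for a uniform $w\in\mathbb F_2^j$.

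Under type 1, the number of ties has mean asymptotic to $\eta$ and variance at most its mean. So, with probability tending to one, there is a tie, the number $D$ of distinct values exceeds $j+\eta/20$, and the observed $y_i$ span $\mathbb F_2^j$. The data then determine the type and $w$.

For sampling with replacement, the likelihood ratio of type 1 to type 0 on such data is

$$
\frac{(N/2)_D}{(N)_D}\,2^{n+D-j}\le2^{n-j}e^{-D(D-1)/(2N)}=\exp\{\eta(1.1\log2-1+o(1))\}\to0 .
$$

Thus $Q_P$ gives probability $1/2+o(1)$ to the event that the next label satisfies $b=\langle w,y\rangle$. The finitary probability of this event is one. $\square$

**Proof of Theorem 4.1.** Let $P$ be as in Example 4.1, let $Q$ be any prior, and put $\varepsilon=\varepsilon_n(P,Q)$ and $R=Q/P$. For $|\mathbf k|=n$, set

$$
M(\mathbf k,v)=P(\mathbf k)p(v\mid\mathbf k)=\frac{k_v+1}{n+1}P(\mathbf k+\delta_v).
$$

Call a pair with $M(\mathbf k,v)>0$ *good* if $R(\mathbf k+\delta_v)/R(\mathbf k)\in[1/2,2]$. This ratio equals $q(v\mid\mathbf k)/p(v\mid\mathbf k)$, so the other pairs have $M$-measure at most $4\varepsilon$.

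*Step 1: a family of triples.* Let $d$ be the number of shares in $\mathbf k$, and let $l=k_o$. Call $\mathbf k$ *regular* if $|d-j_0|\le2r$, $l\ge n/8$, and the conditional expectation given $\mathbf k$ of the number of heavy cells seen exactly once is at least $n/100$.

The first condition fails with probability at most $1/4$, by Chebyshev's inequality, and the second with probability $o(1)$. Each heavy cell is seen exactly once with probability at least $1/3$. The number of such cells changes by at most two when one drawn ball is changed, so its variance is $O(n)$. Hence $\mathbf k$ is regular with probability at least $2/3$ when $n_0$ is large.

For a share $z$ with $M(\mathbf k,z)>0$, let $L(\mathbf k,z)$ be the layer $L_d$ that it discloses. Consider the triples $(\mathbf k,z,x)$ such that

- $\mathbf k$ is regular;
- the number of sampled cells in $L(\mathbf k,z)$ lies between $\sqrt n/100$ and $\sqrt n$;
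- $x$ is one of those cells.

Give each triple the weight $M(\mathbf k,z)$. Given $d$, the number of sampled cells in $L_d$ is hypergeometric with mean $(1+o(1))\sqrt n/32$. The next ball is always a share with probability at least $1/5$. The total weight is therefore at least $\sqrt n/1000$.

*Step 2: most triples involve only good pairs.* Put $\mathbf k^\pm=\mathbf k\pm(\delta_x-\delta_o)$. Associate with a triple the six pairs

$$
(\mathbf k,z),\quad(\mathbf k^-,z),\quad(\mathbf k,o),\quad(\mathbf k^-,x),\quad(\mathbf k,x),\quad(\mathbf k^+,o).
$$

We claim that, under each of these six maps, the image of the weights is at most $C\sqrt n\,M$.

For the first map this holds by definition. For the second, every urn compatible with $\mathbf k^-+\delta_z$ has $U_x=1$. Hence

$$
\frac{M(\mathbf k,z)}{M(\mathbf k^-,z)}=\frac{l+1}{N_o-l}\in\Big[\frac{cn}N,\frac{Cn}N\Big],\tag{A.1}
$$

and there are at most $s$ choices of $x$.

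For the other four maps, first sum over $z$. At least $4r$ layers are undisclosed by $\mathbf k$, and they play symmetric roles. So the weight of $(\mathbf k,x)$ is at most $P(\mathbf k)/(4r)$. Next, the test cells that are seen once and lie in no disclosed layer also play symmetric roles. There are at most $n$ of them, and $x$ is one. By regularity, $x$ is heavy with conditional probability at least $1/100$ given $\mathbf k$. Consequently

$$
M(\mathbf k,o)\ge cP(\mathbf k),\qquad M(\mathbf k^-,x)=\frac{M(\mathbf k,o)}{l+1}\ge\frac{cP(\mathbf k)}n,
$$

$$
M(\mathbf k,x)\ge\frac{cP(\mathbf k)}n,\qquad M(\mathbf k^+,o)=\frac l2M(\mathbf k,x)\ge cP(\mathbf k).
$$

The two pairs ending in $x$ determine $(\mathbf k,x)$. The two ending in $o$ arise from at most $n$ choices of $x$. This proves the claim. It follows that the triples whose six pairs are all good have weight at least $\sqrt n\,(10^{-3}-C\varepsilon)$.

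*Step 3: each such triple forces an error.* Since $\mathbf k^-+\delta_x=\mathbf k+\delta_o$ and $\mathbf k^++\delta_o=\mathbf k+\delta_x$, we have $R(\mathbf k^\pm)\le4R(\mathbf k)$. Also $R(\mathbf k^-+\delta_z)\le8R(\mathbf k)$ and $R(\mathbf k+\delta_z)\ge R(\mathbf k)/2$. The Cauchy–Schwarz inequality, with the multinomial coefficients included, gives

$$
Q(\mathbf k^++\delta_z)\,Q(\mathbf k^-+\delta_z)\ge\frac l{2(l+1)}\,Q(\mathbf k+\delta_z)^2 .
$$

Together with (A.1), this yields

$$
P(\mathbf k^+)\,q(z\mid\mathbf k^+)=\frac{Q(\mathbf k^++\delta_z)}{(n+1)R(\mathbf k^+)}
\ge2^{-9}\,\frac{M(\mathbf k,z)^2}{M(\mathbf k^-,z)}\ge\frac{cn}N\,M(\mathbf k,z).
$$

On the other hand $p(z\mid\mathbf k^+)=0$, because $z$ places the tied cell $x$ in a layer. The pair $(\mathbf k^+,z)$ determines the triple, since $x$ is the only tied cell in that layer. Summing over the triples gives $\varepsilon\ge c(n^{3/2}/N)(10^{-3}-C\varepsilon)$, which proves the theorem. $\square$

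The rest of the Appendix uses the notation of Section 5. Limits are taken as $n\to\infty$ with $\gamma$ and $\kappa$ fixed. They are uniform in $N$, $\mathbb X$, $P$ and the class. Recall that $\theta\le n^{-1/2-\gamma}$.

For a fixed class, write $W=\int W_U\,\pi_{\mathcal C}(dU)$. Let $\beta_m$ be the binomial $(N,\theta)$ probabilities. The counts of a sample of size $m$ from the class have law $W/\beta_m$ on $\{|\mathbf k|=m\}$. Moreover,

$$
\beta_n=\max_m\beta_m\ge cn^{-1/2},\qquad\beta_{n+1}=\frac n{n+1}\beta_n .
$$

The words "with high probability" and "in probability" refer to samples of size $n$ or $n+1$ from the class.

Order the balls in each cell. For $x\in S$, let $i_x$ be the number of balls that follow the first sampled ball of $x$, and put $\sigma=\sum_Si_x$. The joint law of counts and positions is

$$
W_U(\mathbf k,\mathbf i)=(1+\omega)^{-N}\prod_{x\in S}\omega^{k_x}\binom{i_x}{X_x}.
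$$

Given $(S,\mathbf i)$, the $X_x$ are thus independent binomial $(i_x,\theta)$ variables. Chernoff's bound, applied to $|\mathbf k|$, to $D$, and to $T$ given $\sigma$, shows that

$$
W_U\{|T-\tau|>y\ \text{ or }\ |\theta\sigma-\tau|>y\}\le Ce^{-cy^2/n}\qquad(0\le y\le n).\tag{A.2}
$$

So, outside an event of probability smaller than any power of $n$, both $T$ and $\omega\sigma$ are at most $T_1$ in the low class, and lie in $I=[\tau_0/2,3\tau_0]$ in the other classes.

Define

$$
H_a(\mathbf k)=(1+\omega)^{-N}\prod_x\frac{a_x^{k_x}}{k_x!},\qquad V_j=\int H_a\,\mu_j(da),\qquad V=V_1+V_2+V_3 .
$$

Summation cell by cell and differentiation give, for $t\ge0$,

$$
\sum_{\mathbf k}t^T[\mathbf k]H_a(\mathbf k)=(1+\omega)^{-N}e^{G_a(t)},\qquad0\le G_a''(t)\le|a|.\tag{A.3}
$$

On the support of $\mu$ one has $|a|\le n+4\Lambda\le2n$.

Put $\Psi(T)=\inf_{t>0}t^{-T}e^{\Gamma(t)}$. For $T\ge1$, the infimum is attained at the positive solution $t_T$ of $\Lambda t+4nt^2=T$. In particular $t_T\le T/\Lambda$, and $\Psi(T)\ge1$ for $T\le\Lambda$. Finally, set

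$$
F_1=n^{-2T_1}\lambda_0^{-T}[\mathbf k]V_1,\qquad F_2=\frac{[\mathbf k]V_2}{\Psi(T)},\qquad F_3=V_3 .
$$

The *index* of a class is $j=1$, $2$ or $3$ according as the class is low, middle or high.

**Lemma A.1.** *For each pair $(U,\lambda)$ used in $\mu_1$ or $\mu_2$,*

$$
Z(U,\lambda):=(1+\omega)^{-N}\int e^{G_a(1/\lambda)}\rho_{U,\lambda}(da)\le e^{o(K)} .
$$

*Moreover, for all $t>0$ and $m\in\{n,n+1\}$,*

$$
\sum_{|\mathbf k|=m,\ T\le T_1}F_1\le(1+o(1))\beta_m,\qquad
\sum_{\mathbf k}t^T[\mathbf k]V_2\le e^{\Gamma(t)},\qquad
\sum_{\mathbf k}V_3\le1 .\tag{A.4}
$$

**Proof.** By the definition of $\rho_{U,\lambda}$,

$$
\int\lambda^{-T}[\mathbf k]H_a(\mathbf k)\,\rho_{U,\lambda}(da)
=(1+\omega)^{-N}\sum_{\mathbf i}\prod_{x\in S}\omega^{k_x}\frac{(i_x+2/\lambda)^{X_x}}{X_x!}.\tag{A.5}
$$

Sum over $\mathbf k$ and use $e^{\omega\sigma}\le(1+\omega e^\omega)^\sigma$. This bounds $Z$ by the $W_U$-expectation of $\exp(\omega T+2\omega D/\lambda)$. Both $|\mathbf k|$ and $D$ are sums of independent indicators with mean at most $n$, so the Cauchy–Schwarz inequality gives

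$$
\log Z\le\omega\tau+2\omega n/\lambda+Cn\omega^2=o(K).
$$

For the first bound in (A.4), fix $(S,\mathbf i)$ and sum the product in (A.5) over the $X_x$ with total $T=m-D$. The result is $\omega^m(\sigma+y)^T/T!$, where $y=2D/\lambda_0$. By Vandermonde's identity, with $z=2m/\lambda_0+T_1$,

$$
\frac{(\sigma+y)^T}{T!}\le\binom{\sigma+y+T}T\le\sum_{h=0}^T\binom\sigma{T-h}\frac{z^h}{h!}.
$$

Summation over $(S,\mathbf i)$ now bounds the left side in (A.4) by $\sum_h\beta_{m-h}(\omega z)^h/h!\le\beta_ne^{\omega z}$. Since $\omega z\to0$, the first bound follows.

For the second bound, let $a$ be admissible for $\lambda$ in a middle class. Then $(G_a-\Gamma)''\le-2n$, so that

$$
(G_a-\Gamma)(t)\le(G_a-\Gamma)(1/\lambda)+K .
$$

By (A.3), each pair $(\mathcal C,\lambda)$ contributes at most $e^{\Gamma(t)-K+o(K)}$. There are only polynomially many pairs, and $K\ge n^\kappa$.

For the third bound, note that $\sum_{\mathbf k}H_{\omega U}(\mathbf k)\le e^{N\omega^2/2}=e^{o(K)}$ in every high class. $\square$

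**Lemma A.2.** *In the low class, $F_1/W\to1$ in probability. In a class of index $j=2$ or $3$, one has $F_j/W\ge e^{-2K}/2$ with high probability.*

**Proof.** For a high class, $F_3\ge e^{-K}W$ holds everywhere. Consider the other classes.

Given $(U,\mathbf k,\mathbf i)$ and $\lambda$, generate $a$ as follows. Put $a_x=\omega(2+\lambda i_x)$ on $S$, and draw the other coordinates independently, as under $\rho_{U,\lambda}$. Comparison cell by cell gives

$$
W_U(\mathbf k,\mathbf i)\Pr(a\mid U,\mathbf k,\mathbf i)\le\rho_{U,\lambda}(a)\,\lambda^{-T}[\mathbf k]H_a(\mathbf k).\tag{A.6}
$$

Note that $(\mathbf k,a)$ determines $\mathbf i$.

Fix $a$ with $|a|\le2n$, and normalize the right side of (A.6) to a probability in $\mathbf k$. Under this probability, $a(S)$ has cumulant generating function $s\mapsto G_a(1/\lambda+s)-G_a(1/\lambda)$. Apply Chernoff's bound with $s=\pm\frac12\sqrt{K/n}$. These values satisfy $|s|\le1/\lambda$, so (A.3) applies. It follows that the left side of (A.6) gives probability at most $2Ze^{-K/4}$ to the event

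$$
|a|\le2n,\qquad|a(S)-G_a'(1/\lambda)|>\sqrt{nK}.\tag{A.7}
$$

This remains negligible after summing over $\lambda$ and dividing by $\beta_m$. We may therefore choose $\lambda$ as a function of $(S,\mathbf i)$.

We have $a(S)=\omega(\lambda\sigma+2D)$. In the low class, $\lambda=\lambda_0$ gives $a(S)=o(\Lambda)$ with high probability. In a middle class, suppose that $\omega\sigma\in I$. Then

$$
a(S)-\Gamma'(1/\lambda)=\omega(\lambda\sigma+2D)-\Lambda-4n/\lambda
$$

is negative at the smallest value of $\lambda$ and positive at the largest. It changes by at most one between consecutive values. Choose $\lambda$ so that its modulus is at most one. Since $n/\lambda=o(\Lambda)$, we then have $a(S)\le2\Lambda$.

The sum of the remaining coordinates has conditional mean at most $\omega N=n+o(\Lambda)$. A cell is unobserved with probability at most $e^{-\theta U_x}$, and $\lambda\le\sqrt n$. So the expected conditional variance of this sum is at most

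$$
\sqrt n\,\omega^2\sum_xU_x^2e^{-\theta U_x}\le Cn^{3/2}=o(\Lambda^2).
$$

Thus $|a|\le n+4\Lambda$ with high probability. As (A.7) is negligible, $a$ is admissible with high probability.

Sum (A.6) over admissible vectors. In the middle case, sum also over $\lambda$ and use $\Psi(T)\le\lambda^Te^{\Gamma(1/\lambda)}$. We obtain $F_1\ge gW$ in the low case and $F_2\ge e^{-2K}gW$ in the middle case. Here $g(\mathbf k)$ is the conditional probability of admissibility given $\mathbf k$, which tends to one in probability. In the low case, the first bound in (A.4) supplies the matching upper estimate. $\square$

**Lemma A.3.** *For samples of size $n$ from a class of index $j$, $V/V_j\to1$ in probability.*

**Proof.** We use Markov's inequality in the following form. If a nonnegative function has sum at most $\eta$ on a set, then it is at most $n\eta W$ on that set, except with probability $O(n^{-1/2})$. Since $[\mathbf k]\le2^T$, Lemma A.2 gives $V_j\ge e^{-\Lambda}W$ with high probability in every class.

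*High classes against the others.* Each $\mu_i$ has mass at most $e^\Lambda$. On its support, $H_a$ is at most $e^{4\Lambda}$ times the law of independent Poisson counts with means $a_x$. Under that law, $T$ has mean $\sum_x(a_x-1+e^{-a_x})$, and it is concentrated about this mean as in (A.2).

On the support of $\mu_3$, the mean is at least $n^{1-\kappa}$. On the supports of $\mu_1$ and $\mu_2$, it is at most

$$
\sum_x\frac{a_x^2}{1+a_x}=G_a'(0)\le G_a'(1/\lambda)\le2\Lambda .
$$

Hence the sum of $V_1+V_2$ over $\{T\ge n^{1-\kappa}/2\}$ is at most $\exp(6\Lambda-cn^{1-2\kappa})$, and so is the sum of $V_3$ over the complement. This is $o(e^{-\Lambda}/n)$, as required.

*The term $V_2$ in the low class.* By (A.4) with $t=1/n$, the sum of $[\mathbf k]V_2$ over $\{T\le T_1\}$ is at most $Cn^{T_1}$. By Lemma A.2, $[\mathbf k]V_1\ge n^{2T_1}W/2$ with high probability.

*The term $V_1$ in a middle class.* On the support of $\mu_1$,

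$$
G_a(t)\le G_a(1/\lambda_0)+\Lambda t/8+nt^2\qquad(t\ge0).
$$

Fix $T\in I$ and apply (A.3) with $t=2t_T$. Since $nt_T=o(\Lambda)$, the sum of $[\mathbf k]V_1/\Psi(T)$ over the vectors with $T$ ties is at most $n^{2T_1}e^{n^\kappa}2^{-T}$. As $\tau_0\ge n^{1/2+3\kappa}$, the sum over $T\in I$ is $o(e^{-2K}/n)$. Comparison with the bound for $F_2$ in Lemma A.2 completes the proof. $\square$

The next lemma controls the effect of repeating a tied value.

**Lemma A.4.** *Let $X_x$, $x\in S$, with $|S|\le n$, be independent with means $u_x$. Suppose that they are all Poisson, or all binomial with parameters $(i_x,\theta)$. Put $h_x(j)=u_x$ in the first case and $h_x(j)=\omega(i_x-j)$ in the second. Set $g_x(j)=\min\{j,\sqrt n\,h_x(j)\}$ and*

$$
A=\sum_x\big(X_x-g_x(X_x)\big),\qquad
Y=\sum_{x:\,X_x\ge1}X_x\Big(\frac{g_x(X_x-1)}{h_x(X_x-1)}-1\Big).
$$

*There is a constant $C_0$ such that, for $1\le y\le\sqrt n$,*

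$$
\Pr\Big\{\sum_xX_x\le n,\ \text{ and }\ A>C_0\sqrt n\ \text{ or }\ Y>C_0y\sqrt n\Big\}\le2e^{-y}.
$$

**Proof.** If $\sum u_x>4n$, then $\Pr\{\sum X_x\le n\}\le e^{-n}$. So assume that $\sum u_x\le4n$. The identity

$$
\mathrm{Bin}_{i,\theta}(j)=\mathrm{Poi}_{i\theta}(j)\,\frac{\mathrm{Poi}_{i(1-\theta)}(i-j)}{\mathrm{Poi}_i(i)}
$$

and Stirling's formula bound the binomial probabilities by a constant times the Poisson probabilities with the same mean. We omit the subscript $x$ when treating one summand, and may assume that $u>0$.

Since $\sqrt n\,\omega\le1$, we have $X-g(X)\le(2X-\sqrt n\,u)_+$. Therefore

$$
\mathbb Ee^{(X-g(X))/2}-1\le e^{-\sqrt n\,u/2}\,\mathbb E[e^X;X\ge1]\le Cu\,e^{-(\sqrt n/2-2)u}\le C/\sqrt n .
$$

So $\mathbb Ee^{A/2}\le e^{C\sqrt n}$, which gives the bound for $A$.

Let $Y_x$ be a summand of $Y$. In both cases $(j+1)\Pr\{X=j+1\}=h(j)\Pr\{X=j\}$. Hence $\mathbb EY_x=\mathbb Eg(X)-\mathbb EX\le0$. Also,

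$$
|Y_x|\le X\min\{2|X-1-u|/u,\ \sqrt n\}.
$$

This is immediate in the Poisson case. In the binomial case, put $j=X-1$. If $j\le i/2$, use $j/h(j)-1=(j-u)/(\theta(i-j))$. If $j>i/2$, the minimum equals $\sqrt n$.

Take $s=1/(20\sqrt n)$, so that $s|Y_x|\le X/20$. We claim that $\mathbb E[Y_x^2e^{s|Y_x|}]\le C(1+u)$. For $u\le1$, this follows from $|Y_x|\le2(X)_2/u+2X$. For $u>1$, split the expectation in two parts. On $\{X\le2u\}$, use $|Y_x|\le4|X-1-u|$ and $s\sqrt u\le1$. On $\{X>2u\}$, use $|Y_x|\le2X^2$ and $\Pr\{X=j\}\le Ce^{-j/6}$.

It follows that $\mathbb Ee^{sY}\le\exp\{Cs^2\sum_x(1+u_x)\}\le C$. Markov's inequality gives the bound for $Y$. $\square$

**Lemma A.5.** *In a class of index $j$, put $R=F_j/W$. If $\mathbf k$ is the vector of counts of $\xi(n)$ and $v=\xi_{n+1}$, then $R(\mathbf k+\delta_v)/R(\mathbf k)\to1$ in probability.*

**Proof.** For $j=1$, this is contained in Lemma A.2. Let $j\ge2$, write $F=F_j$, and set $R=\infty$ where $W=0$.

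*Step 1: a Poisson representation.* For $j=3$, replace $\Psi(T)$ and $t_T$ by one. In both cases there are measures $m_S$ such that

$$
F(\mathbf k)=\frac1{\Psi(T)}\int\prod_{x\in S}\frac{b_x^{X_x}}{X_x!}\,m_S(db),\qquad
\sum_S\int e^{t_Tb(S)}m_S(db)\le t_T^T\,\Psi(T)\quad(T\ge1).\tag{A.8}
$$

For $j=2$, take $b=a$ and absorb the factor $(1+\omega)^{-N}\prod_Sa_x$ into $m_S$. For $j=3$, use $a^k/k!=\int_0^ab^{k-1}db/(k-1)!$. The inequality in (A.8) is (A.4).

We regard $F$ as a measure on triples $(S,b,X)$. By (A.8), its restriction to a given $T\ge1$ is dominated by a mixture, of mass at most one, of independent Poisson laws with means $t_Tb_x$. Also, $t_T$ is nondecreasing, $t_T/T$ is decreasing, and

$$
\frac{\Psi(T+1)}{\Psi(T)}\le\frac1{t_T}\le\frac{1+1/T}{t_{T+1}}.\tag{A.9}
$$

Let $\phi$ be $\log R$ truncated to the interval $[-3K,3K]$. The mass of $F$ on $\{1\le T\le n\}$ is at most $n$. By this and Lemma A.2, the truncation is inactive with high probability at both sample sizes.

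*Step 2: amplification of the true sample.* Given $\mathbf k$ of size $n$, choose $x\in S$ with probability $X_x/T$, or arbitrarily if $T=0$. Put $\mathbf k'=\mathbf k+\delta_x$. Writing $\mathcal L$ for the law, we show that

$$
\|\mathcal L_{\mathbf k'}-\mathcal L_{\mathbf k+\delta_v}\|\le C\sqrt n\,(\log n)/\tau_0=o(1/K).\tag{A.10}
$$

Retain the variables $(U,S,\mathbf i)$ and use the binomial case of Lemma A.4, with $y=5\log n$. Mark the move as *accepted* with probability $g_x(X_x)/X_x$. The probability that it is not accepted is $A/T$. The accepted $W$-mass arriving at a configuration $X'$ with $T+1$ ties equals the $W$-mass of $X'$ multiplied by

$$
\frac1T\sum_xX'_x\,\frac{g_x(X'_x-1)}{h_x(X'_x-1)}=\frac{T+1+Y(X')}T .
$$

This factor never exceeds $2\sqrt n$, and the exceptional set in Lemma A.4 has $W$-measure at most $2n^{-5}$. So, after removal of mass $O(\sqrt n/\tau_0)$, the law of $\mathbf k'$ is at most $1+C\sqrt n(\log n)/\tau_0$ times $W/\beta_{n+1}$. This proves (A.10).

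*Step 3: amplification does not decrease $\phi$ on average.* We show that

$$
\mathbb E[\phi(\mathbf k)-\phi(\mathbf k')]\le o(1).\tag{A.11}
$$

The integrand is nonpositive when $R(\mathbf k)<e^{-3K}$. The event $T\notin I$ contributes $o(1)$, by (A.2). On the remaining event, which we call $\mathcal E$, draw $b$ from its conditional distribution under $F$ given $\mathbf k$. The law of $(S,b,X)$ on $\mathcal E$ has density $1/(\beta_nR(\mathbf k))\le e^{3K}/\beta_n$ with respect to $F$.

Now define acceptance by the Poisson case of Lemma A.4, with $u_x=t_{T+1}b_x$. The corresponding $A$ is no larger than the one defined with $u_x=t_Tb_x$. Apply the lemma with $y=5K$ at the levels $T$ and $T+1$, using Step 1. The starting points with $A>C_0\sqrt n$ and the endpoints with $Y>5C_0K\sqrt n$ have total $F$-measure $O(ne^{-5K})$. By (A.9), the accepted $F$-mass arriving at $X'$ is at most the $F$-mass of $X'$ multiplied by

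$$
\Big(1+\frac1T\Big)\frac{T+1+Y(X')}T .
$$

This factor never exceeds $4\sqrt n$. It is at most $1+O(n^{-2\kappa})$ when $Y(X')\le5C_0K\sqrt n$.

Let $\mathcal G\subset\mathcal E$ be the event that the move is accepted and that $Y(X')\le5C_0K\sqrt n$. The preceding bounds give

$$
\Pr(\mathcal E\setminus\mathcal G)\le C\sqrt n/\tau_0+Cn^2e^{-2K}=o(1/K).
$$

So $\mathcal E\setminus\mathcal G$ contributes $o(1)$ to (A.11), and $\Pr(\mathcal G)\to1$. With $z=R(\mathbf k)/R(\mathbf k')$, the same bounds give

$$
\mathbb E[z;\mathcal G]\le\frac{1+o(1)}{\beta_n}\sum_{|\mathbf k'|=n+1,\ F(\mathbf k')>0}\frac{F(\mathbf k')}{R(\mathbf k')}\le1+o(1).
$$

Let $\mathcal B$ be the event that the truncation is active at $\mathbf k$ or at $\mathbf k'$. Its probability tends to zero, by Step 1 and (A.10). Since $\phi(\mathbf k)-\phi(\mathbf k')\le z-1+\mathbb I_{\mathcal B}$ on $\mathcal G$, we obtain (A.11).

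*Step 4: the actual next observation.* By (A.10) and (A.11),

$$
\mathbb E[\phi(\mathbf k+\delta_v)-\phi(\mathbf k)]\ge-o(1).\tag{A.12}
$$

If $R(\mathbf k)=0$, then $R(\mathbf k+\delta_v)=0$ as well. We may therefore restrict (A.12) to the event $\mathcal E'=\{T\in I,\ R(\mathbf k)>0\}$, whose probability tends to one. On this event put $w=R(\mathbf k+\delta_v)/R(\mathbf k)$.

For $j=2$, the factor $[\mathbf k]/\Psi(T)$ is unchanged by a new value. A repeated value multiplies it by at most $2t_{T+1}\le1$. Hence, for both $j=2$ and $j=3$, on $\mathcal E'$,

$$
\mathbb E[w\mid\mathbf k]\le\sum_v\frac{(k_v+1)V_j(\mathbf k+\delta_v)}{nV_j(\mathbf k)}\le\frac{n+4\Lambda}n=1+o(1).
$$

Let $\mathcal B'$ be the event that the truncation is active at $\mathbf k$ or at $\mathbf k+\delta_v$. On $\mathcal B'$ the integrand in (A.12) is at most $w$, and elsewhere it equals $\log w$. Since $\Pr(\mathcal B')\to0$, it follows that

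$$
\mathbb E[\,w-1-\log w;\ \mathcal E'\setminus\mathcal B'\,]\le o(1).
$$

The function $w-1-\log w$ is nonnegative, and it is bounded away from zero outside each neighbourhood of $1$. Thus $w\to1$ in probability. $\square$

**Proof of Theorem 5.1.** Fix an integer $J\ge2$. For the values $\kappa=\gamma10^{-i}$ with $2\le i\le J+1$, the sets of urns that are neither low, middle nor high are pairwise disjoint. Choose $\kappa$ among these values so that the corresponding set has $\pi$-probability at most $1/J$. Let $Q$ be the prior of Section 5.3.

Fix a class of index $j$, and let $p_{\mathcal C}$ be its finitary predictive distribution. By (2.1), and because $|a|\le n+4\Lambda$ on the support of $\mu$,

$$
p_{\mathcal C}(v\mid\mathbf k)=\frac{(k_v+1)W(\mathbf k+\delta_v)}{nW(\mathbf k)},\qquad
q(v\mid\mathbf k)\ge\frac{(k_v+1)V(\mathbf k+\delta_v)}{(n+4\Lambda)V(\mathbf k)}.
$$

The inequality holds wherever $V(\mathbf k)>0$, up to the arbitrarily small effect of the uniform component of $Q$.

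By Lemma A.3, we may replace $V(\mathbf k)$ by $V_j(\mathbf k)$, at the cost of a factor tending to one in probability. In a low or middle class, $\xi_{n+1}$ is a new value with high probability. Indeed, at most $2T=o(n)$ of the $n+1$ exchangeable observations are tied. For such a value, and for every value in a high class,

$$
\frac{V_j(\mathbf k+\delta_v)}{V_j(\mathbf k)}=\frac{F_j(\mathbf k+\delta_v)}{F_j(\mathbf k)}.
$$

Lemma A.5 now shows that $q(\xi_{n+1}\mid\mathbf k)/p_{\mathcal C}(\xi_{n+1}\mid\mathbf k)\ge1-o(1)$ with high probability. By (2.2), the error of $Q$ against the law of each class tends to zero, uniformly over the classes.

Convexity in $P$ gives $\varepsilon_n(P,Q)\le1/J+o(1)$, uniformly in $P$ and $\mathbb X$. Since $J$ is arbitrary, the theorem follows. $\square$
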